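# Comparison in $L_1$ of the Beta Kernel and Bernstein Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouezmarni and Rolin compared three estimators of a density $f$ on $[0,1]$ by simulation: the Beta kernel estimator, the Bernstein estimator, and the Beta kernel estimator with its two arguments swapped. For two unbounded densities, the first had the smallest $L_1$ error. We ask whether this ranking holds in general.

Let $R_T(n)$ and $R_B(n)$ be the expected $L_1$ errors of the Beta kernel and Bernstein estimators at their best bandwidths. We prove that, for every density and every sample size,
$$c\,R_B(n)\le R_T(n)\le C\,\{\log(n+2)\}^{1/5}R_B(n),$$
with universal positive constants $c$ and $C$. The logarithmic factor is attained at $f(x)=\log(1/x)$.

For densities with a pole of order $x^{s-1}$, we find the exact asymptotic risks of all three estimators. The swapped estimator is always last. The Beta kernel estimator is first when $s$ is below a unique threshold $s^*>1/3$, and the Bernstein estimator is first above it.

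**Key words and phrases.** Beta kernel, Bernstein estimator, $L_1$ error, strong converse inequality, unbounded density.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations with an unknown density $f$ on $[0,1]$. Write $\kappa_b(x,t)$ for the value at $t$ of the beta density with parameters $x/b+1$ and $(1-x)/b+1$. We study three estimators of the form
$$\hat f_P(x)=\frac1n\sum_{i=1}^nP(x,X_i).\tag{1}$$

- The *Beta kernel estimator* of Chen (1999) has kernel $T(x,t)=\kappa_b(x,t)$.
- The *swapped estimator* has kernel $S(x,t)=\kappa_b(t,x)$. It is the "new estimator" of Bouezmarni and Rolin (2001). See also Jones and Henderson (2007).
- The *Bernstein estimator* of Vitale (1975), of degree $k=\lceil1/b\rceil$, has kernel
$$B(x,t)=(k+1)\binom ki x^i(1-x)^{k-i}\qquad\text{for }\ \frac i{k+1}<t\le\frac{i+1}{k+1}.$$

We allow $b=\infty$, for which each estimator is the uniform density. With $\|\cdot\|$ denoting the $L_1$ norm, put
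$$J_P(n,b)=\mathbb E\|\hat f_P-f\|,\qquad R_P(n)=\inf_bJ_P(n,b).$$

In the simulations of Bouezmarni and Rolin (2001, Section 5), the Beta kernel estimator beat the other two at every sample size. Both of their test densities have a pole of order $x^{-0.7}$. How much can the Beta kernel estimator gain over its competitors, and how much can it lose, when the density is arbitrary?

Earlier results treat one estimator at a time, under regularity assumptions. For twice differentiable densities, $L_1$ bounds of order $n^{-2/5}$ are due to Tenbusch (1998) for the Bernstein estimator and to Bouezmarni and Rolin (2001) for the Beta kernel. Ouimet and Tolosana-Delgado (2022) extend the latter to the simplex. Bertin and Klutchnikoff (2011) and Bertin et al. (2023) study the maximal risk over Hölder classes. For unbounded densities, consistency results are given by Bouezmarni and Rolin (2001, 2007) and Bouezmarni and Scaillet (2005). To our knowledge, neither a comparison valid for every density nor the exact $L_1$ risk at a pole has been obtained.

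In Section 2, we compare the three biases for an arbitrary density. In Section 3, we deduce that the Beta kernel estimator never gains more than a universal factor over the Bernstein estimator, and that it can lose a factor of order $(\log n)^{1/5}$ and no more. In Section 4, we rank the three estimators at a power pole. The ranking seen in the simulations is asymptotically correct for strong poles, and the first two places are reversed for weak poles.

## 2 $L_1$ Bias of the Three Estimators

In this section, we determine the order of the bias without any smoothness assumption. Throughout, $P$ is one of $T,S,B$, and $Pf(x)=\int P(x,t)f(t)\,dt=\mathbb E\hat f_P(x)$. The letters $c,C$ denote positive constants, universal unless stated otherwise. We write $U\asymp V$ for $cV\le U\le CV$. Let
$$\omega(f,b)=\int_0^{1-b}|f(x+b)-f(x)|\,dx.$$

**Theorem 2.1** *(Comparison of the biases). For every density $f$ and every $b\le1/4$,*
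$$\|Tf-f\|\asymp\|Bf-f\|+\omega(f,b),\qquad \|Sf-f\|+b\asymp\|Tf-f\|+b.$$

**Remark 1** The term $b$ cannot be dropped, because the swapped estimator is biased for the uniform density.

Lower bounds of this kind, at a single bandwidth, are strong converse inequalities of type A in the sense of Ditzian and Ivanov (1993). The operator $B$ is the Kantorovich operator, for which such an inequality is known.

**Lemma 2.1** *(Gonska and Zhou 1995). For $f\in L_1[0,1]$ and $b\le1/4$, we have $\|Bf-f\|\asymp K_B(f,b)$, where*
$$K_B(f,b)=\inf_{g\in C^2[0,1]}\big\{\|f-g\|+b\,\|(x(1-x)g')'\|\big\}.$$

We shall also use
$$\rho(x)=\max\{x(1-x),b\},\qquad w(x)=\sqrt{b\rho(x)},$$
$$K(f,b)=\inf_g\big\{\|f-g\|+b\|g'\|+\|w^2g''\|\big\},$$
where $g$ ranges over functions with an absolutely continuous derivative on $[0,1]$. The proof of Theorem 2.1 requires four more lemmas. In the first three, $b\le1/4$.

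### 2.1 Properties of the Kernels

Let $\theta(x)=\arcsin\sqrt x$ and $d=d(x,t)=|\theta(x)-\theta(t)|/\sqrt b$. We have $\sqrt{x(1-x)}=\frac12\sin2\theta$, $dx=\sin2\theta\,d\theta$ and $w\ge b$. Hence, for $z$ between $x$ and $t$ (endpoints included),
$$w(x)\le(1+d)\,w(t),\qquad |x-t|\le2d(1+d)\,w(z).\tag{2}$$
Since $\rho$ is 1-Lipschitz and $\rho\ge b$, we also have, with constants depending on $L$,
$$|x-t|\le Lw(t)\ \Longrightarrow\ w(x)\asymp w(t).\tag{3}$$

**Lemma 2.2**

*(a) If $z$ is between $x$ and $t$, then $P(x,t)\le Cw(z)^{-1}e^{-c|x-t|/w(z)}$.*

*(b) If $x,t\in[b,1-b]$ and $|x-t|\le Lw(t)$, then $P(x,t)\ge c_L/w(t)$.*

*(c) If $b\to0$ and $\rho(z)/b\to\infty$, then for fixed $u,v$,*
$$w(z)P\big(z+uw(z),z+vw(z)\big)\to(2\pi)^{-1/2}e^{-(u-v)^2/2}.$$

*(d) As $b\to0$, $bP(bu,bv)\to P_0(u,v)$ for $u\ge0$ and noninteger $v>0$, where*
$$T_0(u,v)=\frac{v^ue^{-v}}{\Gamma(u+1)},\qquad S_0(u,v)=T_0(v,u),\qquad B_0(u,v)=T_0(\lfloor v\rfloor,u).$$

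**Proof.** Stirling's formula gives $\Gamma(y+1)\asymp(y+1)^{1/2}y^ye^{-y}$ for $y\ge0$. Thus
$$\kappa_b(x,t)\asymp w(x)^{-1}e^{-\mathrm{KL}(x,t)/b},\qquad \mathrm{KL}(x,t)=x\log\frac xt+(1-x)\log\frac{1-x}{1-t}.$$
By Jensen's inequality and $\log y\le y-1$,
$$b\,d^2\le-2\log\cos(\theta(x)-\theta(t))\le \mathrm{KL}(x,t)\le\frac{(x-t)^2}{t(1-t)}.\tag{4}$$
Also, $B(x,t)=\kappa_{1/k}(i/k,x)$, with $|i/k-t|\le b$ and $d(i/k,t)\le C$. So (a) and (b) follow from (2), (3) and (4).

Part (c) follows from the asymptotic form of Stirling's formula and the second order expansion of $\mathrm{KL}$. Part (d) follows from $\Gamma(N+a)/\Gamma(N)\sim N^a$. ■

By (a), the three operators are bounded on $L_1$, uniformly in $b$. The same holds for $b>1/4$, where the kernels are uniformly bounded.

Put $m_0^P(x)=\int P(x,t)\,dt$ and $m_1^P(x)=\int(t-x)P(x,t)\,dt$. Taylor's formula gives
$$Pg(x)-g(x)=\{m_0^P(x)-1\}g(x)+m_1^P(x)g'(x)+\int Q_P(x,z)g''(z)\,dz,\tag{5}$$
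where
$$Q_P(x,z)=\int P(x,t)\,|t-z|\,\mathbf 1\{z\text{ is between }x\text{ and }t\}\,dt.$$

**Lemma 2.3** *We have $m_0^T=m_0^B=1$ and*
$$m_1^T=\frac{b(1-2x)}{1+2b},\qquad m_1^B=\frac{1-2x}{2(k+1)},$$
$$|m_0^S-1|\le C(b+e^{-c\rho/b}),\qquad |m_1^S|\le Cbe^{-c\rho/b}.$$
*Moreover, for $f\in L_1$,*
$$\|Tf-f\|+\|Bf-f\|\le CK(f,b),\qquad\|Sf-f\|\le C\{K(f,b)+b\|f\|\}.\tag{6}$$

**Proof.** The formulas for $T$ and $B$ come from the beta and binomial means. For $S$, put $N=1/b$ and $p_N(y,x)=\binom Nyx^y(1-x)^{N-y}$ for real $y$. Then
$$m_0^S(x)=(1+b)\int_0^Np_N(y,x)\,dy,\qquad m_1^S=b\,x(1-x)(m_0^S)'.$$
The identity $\partial_xp_N(y,x)=N\{p_{N-1}(y-1,x)-p_{N-1}(y,x)\}$ gives
$$(m_0^S)'(x)=(N+1)\Big(\int_{-1}^0-\int_{N-1}^N\Big)p_{N-1}(y,x)\,dy.$$
For $-1<y<0$ we have $\binom{N-1}y\le CN^y$, so that
$$Nx(1-x)\,p_{N-1}(y,x)\le C(1+Nx)e^{-Nx}.$$
The other integral is symmetric. Hence $x(1-x)|(m_0^S)'|\le Ce^{-c\rho/b}$, which proves the bound on $m_1^S$.

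Integrating from $1/2$ gives $|m_0^S-m_0^S(1/2)|\le Ce^{-c\rho/b}$ on $[b,1-b]$. This also holds elsewhere, because $m_0^S\le C$ by Lemma 2.2(a). Since $\int m_0^S=1$, we get $m_0^S(1/2)=1+O(b)$.

Finally, Lemma 2.2(a) gives $\int Q_P(x,z)\,dx\le Cw(z)^2$. Also,
$$\|(m_0^S-1)g\|\le Cb\|g\|_\infty\le Cb(\|g\|+\|g'\|).$$
Now (6) follows from (5) and the boundedness of the operators. ■

**Lemma 2.4** *Let $f\in L_1$.*

*(a) $K(f,b)\asymp\|Bf-f\|+\omega(f,b)$.*

*(b) For every $\Lambda\ge2$, $\;K(f,b)\le C\{K_B(f,b\log\Lambda)+\|f\|/\Lambda\}$.*

*(c) If an interval $I$ contains $t$ and has length at most $Lw(t)$, then some $g$ satisfies*
$$\|f-g\|+\int_Iw^2|g''|\le C_L\|Bf-f\|.$$

**Proof.** Take $g_1\in C^2[0,1]$ and put $h=x(1-x)g_1'$, so that $\|h\|_\infty\le\|h'\|$. Define $g$ by $g'=h/\rho$ and $g(1/2)=g_1(1/2)$. Then
$$\|g-g_1\|\le2\int_{x(1-x)<b}|h|\le Cb\|h'\|,\qquad w^2|g''|\le b|h'|+b|h|/\rho.\tag{7}$$
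In particular,
$$K(f,b)\le C\{\|f-g_1\|+b\|h'\|+b\|g'\|\}.\tag{8}$$

(a) Since $\int\rho^{-2}\le C/b$, we have $b^2\|g''\|\le Cb\|h'\|$. Comparing $g(x+b)-g(x)$ with $bg'(x)$ and with $bg'(x+b)$ gives
$$b\|g'\|\le2\omega(g,b)+2b^2\|g''\|\le C\{\omega(f,b)+\|f-g_1\|+b\|h'\|\}.$$
The upper bound on $K$ follows from (8) and Lemma 2.1. The lower bound follows from (6) and $\omega(f,b)\le2K(f,b)$.

(b) The set $\min(x,1-x)\le\Lambda b$ contributes at most $C\|h'\|\log\Lambda$ to $\|g'\|$. Cover the rest of $[0,1]$ by the intervals $I=[2^{-j-1},2^{-j}]$ with $j\ge1$ and $2^{-j}>\Lambda b$, and by their reflections. On each of these, $\inf_I|g_1'|\le4|I|^{-2}\int_I|g_1|$. Hence
$$\int_I|g'|\le C\sup_I|h|\le C\Big\{\frac1{\Lambda b}\int_I|g_1|+\int_I|h'|\Big\}.$$
Sum over $I$ and use (8).

(c) By (3), $\int_I1/\rho\le C_L\,w(t)/\rho(t)\le C_L$. Apply (7) and Lemma 2.1. ■

**Lemma 2.5** *For each $b_1>0$ there is $c_1>0$ such that $\|Pf-f\|\ge c_1\|f-1\|$ for $P=T,B$, all $b\ge b_1$ and all densities $f$.*

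**Proof.** Here constants depend on $b_1$. The operator $B$ preserves integrals and constants, and $B(x,t)\ge c$ for $x\in[1/4,3/4]$. Hence $\|B(f-1)\|\le(1-c/2)\|f-1\|$, which proves the claim for $B$.

The kernel $T$ is bounded, and $T(x,t)\ge c$ for $t\in[1/4,3/4]$. So the oscillation of $Tf$ satisfies
$$\operatorname{osc}(Tf)\le\operatorname{osc}(T^2f)+C\|Tf-f\|\le(1-c/2)\operatorname{osc}(Tf)+C\|Tf-f\|.$$
Thus $f$ is within $C\|Tf-f\|$ of a constant in $L_1$, and hence within twice that distance of $1$. ■

### 2.2 Proof of Theorem 2.1

By (6) and Lemma 2.4(a), it remains to prove, for $f\ge0$,
$$K(f,b)\le C\|Tf-f\|,\qquad K(f,b)\le C\{\|Sf-f\|+b\|f\|\}.$$
Suppose that this fails for $P=T$ or for $P=S$. After rescaling $f$, there is a sequence of pairs $(f,b)$, with $f\ge0$, such that
$$K(f,b)=1,\qquad\|Pf-f\|\to0,\qquad\text{and }\ b\|f\|\to0\ \text{ if }P=S.$$
We suppress the index and pass to subsequences freely. Necessarily $b\to0$, by Lemma 2.5 for $T$ and by $K(f,b)\le\|f\|$ for $S$. Write $f=g+r$ with
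$$\|r\|+b\|g'\|+\|w^2g''\|\le C.\tag{9}$$

**Step 1. Behaviour near the endpoints.** We show that there are numbers $a_0,a_1$, depending on the index and equal to zero if $P=S$, such that for every fixed $M$,
$$\int_0^{Mb}|f-a_0|+\int_{1-Mb}^1|f-a_1|\to0.\tag{10}$$
By symmetry it suffices to treat the left endpoint.

Let $P=T$, and put $H_b(u)=b\{Tf(bu)-g(0)\}$. The operator $T$ is positive and preserves constants and monotonicity, so the total variation of $Tg$ is at most $\|g'\|$. The function $x\mapsto T(x,t)$ is log-concave and bounded by $C/b$, so $Tr$ has supremum and total variation at most $C\|r\|/b$. The functions $H_b$ are therefore uniformly bounded and of uniformly bounded variation. By Helly's theorem we may assume that they converge pointwise to a function $H$ of bounded variation on $[0,\infty)$.

We have $b\|T^2f-Tf\|_\infty\le C\|Tf-f\|\to0$. Lemma 2.2(d) and Scheffé's lemma then give
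$$H(u)=\int_0^\infty T_0(u,v)H(v)\,dv,\qquad u\ge0.$$
Thus $H$ is continuous, and it has a limit at infinity. If it were not constant, it would attain its maximum or its minimum at a finite point. This is impossible, because $T_0(u,\cdot)$ is a strictly positive probability density. So $H$ is constant, and (10) holds with $a_0=g(0)+H/b$.

Let $P=S$, and put $\psi(x)=\min(1,Mb/x)$. Since $\int T(x,t)t^{-1}dt=(1+b)/x$, we have $T\psi\le\psi+b$. For $x\le Mb$ and $b$ small,
$$\psi(x)-T\psi(x)\ge\frac12\int_{2Mb}^1T(x,t)\,dt\ge\frac12(1-2Mb)^{1+1/b}\ge c_M.$$
As $S$ is the adjoint of $T$ and $f\ge0$,
$$c_M\int_0^{Mb}f-b\|f\|\le\int f(\psi-T\psi)=\int\psi(f-Sf)\to0.$$
This proves (10).

Now let $M\to\infty$ so slowly that $Mb\to0$ and (10) holds with $2M$ in place of $M$. Fix a smooth function $\eta$, with $0\le\eta\le1$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\eta_0(x)=\eta(x/(Mb))$ and $\eta_1(x)=\eta_0(1-x)$. Replace $f$, $g$ and $r$ by
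$$f-\sum_i\eta_i(f-a_i),\qquad g-\sum_i\eta_i(g-a_i),\qquad(1-\eta_0-\eta_1)r.$$

This changes $f$ by $o(1)$ in $L_1$. Thus $K(f,b)\to1$, and the other two limits assumed above still hold. The bound (9) also persists, because $\int_0^{2Mb}|g-a_0|\le C$ and
$$b|\eta_0'|+w^2|\eta_0''|\le C/M,\qquad w^2|\eta_0'|\le Cb.$$
The new functions $r$ and $g'$ vanish outside $Z=[Mb,1-Mb]$, and so does $g$ if $P=S$. Positivity of $f$ is not used again.

**Step 2. Comparison with $B$.** By Lemma 2.2(a), (c) and dominated convergence, uniformly for $z\in Z$,
$$\int|P(x,z)-B(x,z)|\,dx=o(1),\qquad\int|Q_P(x,z)-Q_B(x,z)|\,dx=o(w(z)^2).$$
If $P=S$, then $\|g\|_\infty\le\|g'\|$, and Lemma 2.3 gives
$$\|(m_0^S-1)g\|+\|m_1^Sg'\|\le Cb\|g\|+Ce^{-cM}b\|g'\|\to0.$$
Put $\sigma=1$ if $P=T$ and $\sigma=-1$ if $P=S$. Since $\rho'=1-2x$ on $Z$, it follows from (5), (9) and Lemma 2.3 that
$$\big\|Pf-Bf-\tfrac12\sigma b\rho'g'\big\|\to0.\tag{11}$$

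**Step 3. The first order term tends to zero.** Put $\Phi(x)=\int_0^x(Bf-f)$ and $F(x)=\int_0^xf$. Then $\Phi(0)=\Phi(1)=0$ and
$$\Phi(x)=\mathbb EF(\xi)-F(x),\qquad(k+1)\xi\sim\mathrm{Bin}(k+1,x).$$
By Chernoff's bound and (4), the probability that $z$ lies between $x$ and $\xi$ is at most $e^{-d(x,z)^2}$. Integrating this tail bound and using (2), we get
$$\mathbb E\big[(\xi-z)^2\,\mathbf 1\{z\text{ is between }x\text{ and }\xi\}\big]\le Cw(z)^2e^{-d(x,z)^2}.$$
Taylor's formula, applied to a primitive of $g$, now gives
$$\Big|\Phi(x)-\frac{x(1-x)}{2(k+1)}g'(x)\Big|\le C\int e^{-d(x,z)^2}\big(|r|+w^2|g''|\big)(z)\,dz.$$
For $z\in Z$, (2) yields $\int e^{-d(x,z)^2}\rho(x)^{-1}dx\le Cw(z)/\rho(z)\le CM^{-1/2}$. Therefore
$$\big\|\Phi/\rho-\tfrac12bg'\big\|\to0.\tag{12}$$
By (11), (12) and $\|Pf-f\|\to0$, the function $\varepsilon=\Phi'+\sigma\rho'\Phi/\rho$ satisfies $\|\varepsilon\|\to0$.

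If $\sigma=1$, then $(\rho\Phi)'=\rho\varepsilon$. Hence
$$\int_0^{1/2}\frac{|\Phi|}\rho\le\int_0^{1/2}\rho(t)|\varepsilon(t)|\int_t^{1/2}\frac{dx}{\rho(x)^2}\,dt\le C\|\varepsilon\|,$$
and the same bound holds on $[1/2,1]$.

If $\sigma=-1$, then $(\Phi/\rho)'=\varepsilon/\rho$. Hence $\Phi/\rho$ is within $2\|\varepsilon\|$, in $L_1$, of its value at $1/2$. That value tends to zero by (12), because $\int g'=0$.

In both cases $\|\Phi/\rho\|\to0$. By (12) and (11),
$$b\|g'\|\to0,\qquad\|Bf-f\|\to0.$$

**Step 4. Conclusion.** As for $T$, the total variation of $Bg$ is at most $\|g'\|$. Since $B(\cdot,t)$ is unimodal and bounded by $C/w(t)$, the total variation of $Br$ is at most $C\|r/w\|$. Hence
$$\omega(f,b)\le2\|Bf-f\|+b\|g'\|+CM^{-1/2}\|r\|\to0.$$
Lemma 2.4(a) now gives $K(f,b)\to0$, a contradiction. ■

## 3 Comparison of the Risks for an Arbitrary Density

In this section, we pass from the biases to the expected errors.

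**Theorem 3.1** *(Comparison of the risks).*

*(a) For every density $f$ and every $n\ge1$,*
$$c\,R_B(n)\le R_T(n)\le C\{\log(n+2)\}^{1/5}R_B(n).$$

*(b) For every density $f$, every $n\ge1$ and every $0<b<\infty$,*
$$J_S(n,b)+b\asymp J_T(n,b)+b.$$

*(c) For $f(x)=\log(1/x)$, as $n\to\infty$,*
$$R_B(n)\asymp n^{-2/5},\qquad R_T(n)\asymp n^{-2/5}(\log n)^{1/5}.$$

The choice of the logarithm in (c) is suggested by its role in the $L_1$ saturation theory of the Kantorovich operator (Maier 1978).

Following Devroye and Györfi (1985), we separate the bias from the variation $V_P(n,b)=\mathbb E\|\hat f_P-Pf\|$. Jensen's inequality and the triangle inequality give
$$\max\{\|Pf-f\|,\tfrac12V_P\}\le J_P\le\|Pf-f\|+V_P.\tag{13}$$

For $b\le1/4$, let $m$ be the power of $2$ with $m\le b^{-1/2}<2m$. Divide $[0,1]$ into $m$ intervals $I_j$ of equal length in the variable $\theta$. Then $|I_j|\asymp w(t)$ for $t\in I_j$, and all but the two end intervals lie in $[b,1-b]$. Let $n_j$ be the number of observations in $I_j$, and put
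$$W(n,b)=\frac1n\sum_j\mathbb E\sqrt{n_j}.$$
The partitions are nested. Subadditivity of the square root and the Cauchy–Schwarz inequality therefore give, for $\lambda\ge1$,
$$n^{-1/2}\le W(n,b)\le n^{-1/2}b^{-1/4},\qquad W(n,b)\le W(n,b/\lambda)\le2\lambda^{1/4}W(n,b).\tag{14}$$

**Lemma 3.1** *There is a universal $b_0>0$ such that, for all $b\le b_0$, all $n$ and all densities,*
$$V_P(n,b)\le CW(n,b),\qquad J_P(n,b)\asymp\|Pf-f\|+W(n,b).$$

**Proof.** Let $U=n^{-1}\mathbb E\int\{\sum_iP(x,X_i)^2\}^{1/2}dx$. Symmetrization and Khintchine's inequality give
$$V_P\le2U,\qquad U\le C(V_P+n^{-1/2}).$$
Lemma 2.2(a) gives $\int\sup_{t\in I_j}P(x,t)\,dx\le C$, so $U\le CW$. Lemma 2.2(b), applied on each interior interval, gives $U\ge c(W-2n^{-1/2})$. By (13), it remains to prove that $J_P(n,b)\ge cn^{-1/2}$.

Symmetrization and Khintchine's inequality, applied to the centred summands, also give $V_P(n,b)\ge V_P(1,b)/\sqrt{8n}$. So it suffices to show that $J_P(1,b)\ge c$.

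Suppose that $J_P(1,b)<1/8$. Then $\|P(\cdot,t)-f\|<1/8$ for some $t$, and by symmetry we may take $t\le1/2$. By Lemma 2.2(a), there is an interval $I\ni t$ of length $\delta\le Cw(t)$ outside which $P(\cdot,t)$ has integral at most $1/8$. Thus $\int_If\ge3/4$. For $b_0$ small, the union $I^*$ of $I$, $I+\delta$ and $I+2\delta$ lies in $[0,1]$. For every $g$,
$$\frac14\le\int_I\{f(x)-2f(x+\delta)+f(x+2\delta)\}\,dx\le2\|f-g\|+\delta^2\int_{I^*}|g''|.$$
By (3) and Lemma 2.4(c), $\|Bf-f\|\ge c$. After decreasing $b_0$, Theorem 2.1 gives $\|Pf-f\|\ge c$, and hence $J_P(1,b)\ge c$. ■

The next lemma extends the usual variance calculation (Chen 1999; Bouezmarni and Rolin 2001) to unbounded densities. Put
$$\alpha(x)=\Big\{\frac{f(x)}{2\sqrt{\pi x(1-x)}}\Big\}^{1/2},\qquad A(f)=\sqrt{\frac2\pi}\int_0^1\alpha(x)\,dx.$$

**Lemma 3.2** *Let $f$ be a density that is continuous on $(0,1)$. If $b\to0$ and $n\sqrt b\to\infty$, then*
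$$n^{1/2}b^{1/4}\,\mathbb E|\hat f_P-Pf|\longrightarrow\sqrt{2/\pi}\;\alpha\quad\text{in }L_1.$$
*In particular, $V_P(n,b)\sim A(f)\,n^{-1/2}b^{-1/4}$.*

**Proof.** Fix $x\in(0,1)$. Lemma 2.2(a), (c) give $\sqrt b\,\operatorname{Var}P(x,X_1)\to\alpha(x)^2$ and $P(x,X_1)=O(b^{-1/2})$. Pointwise convergence follows from the Lindeberg theorem and the boundedness of the normalized second moments. Moreover,
$$n^{1/2}b^{1/4}\,\mathbb E|\hat f_P(x)-Pf(x)|\le C\{Pf(x)\}^{1/2}\{x(1-x)\}^{-1/4}.$$
Since $\|Pf\|\le C$, the right side is uniformly integrable by the Cauchy–Schwarz inequality. ■

**Proof of Theorem 3.1.**

(a) For $b\le b_0$, Theorem 2.1 and Lemma 3.1 give $J_B(n,b)\le CJ_T(n,b)$. For $b>b_0$, Lemma 2.5 gives $J_B(n,\infty)=\|f-1\|\le CJ_T(n,b)$. This proves the first inequality.

For the second, $b>b_0$ similarly gives $J_T(n,\infty)\le CJ_B(n,b)$. For $b\le b_0$, take $\Lambda=n+2$ and $\lambda=(\log\Lambda)^{4/5}$. By Lemma 3.1, (6), Lemma 2.4(b) and (14),
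$$J_T(n,b/\lambda)\le C\big\{K_B(f,\lambda^{1/4}b)+n^{-1}+\lambda^{1/4}W(n,b)\big\}\le C\lambda^{1/4}\{K_B(f,b)+W(n,b)\}.$$
By Lemmas 2.1 and 3.1, this is at most $C(\log\Lambda)^{1/5}J_B(n,b)$.

(b) For $b\le b_0$, apply Theorem 2.1 and Lemma 3.1. For $b>b_0$, both risks are bounded by a universal constant.

(c) The function $g(x)=-\frac12\log(x^2+b^2)$ satisfies $\|f-g\|\le\pi b/2$ and $\|(x(1-x)g')'\|\le2$. Hence $J_B(n,b)\le C(b+n^{-1/2}b^{-1/4})$ for $b\le b_0$, and $R_B(n)\le Cn^{-2/5}$.

On the other hand, for $b\le1/4$,
$$\omega(f,b)=\int_0^bf-\int_{1-b}^1f\ge b\log(1/b).$$
Put $b_n=n^{-2/5}(\log n)^{-4/5}$. For $b\ge b_n$, Theorem 2.1 and Lemma 2.5 give $J_T(n,b)\ge cb_n\log n$. For $b\le b_n$, Lemmas 3.1 and 3.2 and (14) give
$$J_T(n,b)\ge cW(n,b_n)\ge cV_T(n,b_n)\ge cn^{-1/2}b_n^{-1/4}.$$
Thus $R_T(n)\ge cn^{-2/5}(\log n)^{1/5}$. The two remaining bounds follow from (a). ■

## 4 Comparison of the Risks for Unbounded Densities

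In this section, the density has a power pole:
$$f(x)=x^{s-1}\ell(x),\qquad0<s<1,\quad\ell\in C^2[0,1],\quad\ell(0)>0.\tag{15}$$
Constants may now depend on $f$. Let $p(u)=u^{s-1}$ on $(0,\infty)$. With the kernels $P_0$ of Lemma 2.2(d), put
$$c_P(s)=\int_0^\infty|P_0p(u)-p(u)|\,du.$$

**Theorem 4.1** *(Exact risk at a pole). Under (15), we have $0<c_P(s)<\infty$ and*
$$n^{2s/(4s+1)}R_P(n)\longrightarrow(4s+1)\,\{\ell(0)\,c_P(s)\}^{1/(4s+1)}\Big\{\frac{A(f)}{4s}\Big\}^{4s/(4s+1)}.$$

The limiting ratios of the three risks therefore depend on $f$ only through $s$, and the estimators are ranked by the constants $c_P(s)$.

**Theorem 4.2** *(Ranking at a pole).*

*(a) For every $s\in(0,1)$, $\;c_S(s)>\max\{c_T(s),c_B(s)\}$.*

*(b) There is $s^*\in(1/3,1)$ such that $c_T(s)<c_B(s)$ for $s<s^*$ and $c_T(s)>c_B(s)$ for $s>s^*$. Moreover, $c_B(s)/c_T(s)\to0$ as $s\to1$.*

**Remark 2** Both densities simulated by Bouezmarni and Rolin (2001) satisfy (15), up to reflection, with $s=0.3<s^*$. Their finding thus agrees with Theorem 4.2, although they optimize the bandwidth separately for each sample. Numerical evaluation of (18) below, which is not used in any proof, gives $s^*\approx0.52$. At $s=0.3$ it gives $\lim R_B(n)/R_T(n)\approx1.18$.

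**Proof of Theorem 4.1.** Put $e_b(u)=b^{1-s}(Pf-f)(bu)$, extended by zero for $u>1/b$. By Lemma 2.2(a), (d) and dominated convergence, $e_b\to\ell(0)(P_0p-p)$ in $L_1$ on every bounded interval.

To control the tail, fix $M\ge1$ and take $\eta_0$ as in Section 2.2. The function $g=f(1-\eta_0)$ satisfies $b\|g'\|+\|w^2g''\|\le CM^{s-1}b^s$. Apply (6) to $g$ and Lemma 2.2(a) to $f\eta_0$. This gives
$$\limsup_{b\to0}\int_{3M}^\infty|e_b|\le C\big(M^{s-1}+M^se^{-c\sqrt M}\big).$$
Hence $c_P(s)<\infty$ and
$$e_b\to\ell(0)(P_0p-p)\quad\text{in }L_1(0,\infty).\tag{16}$$
Also $c_P(s)>0$, because $P_0p$ is bounded near zero and $p$ is not.

Let $b\to0$ and $n\sqrt b\to\infty$. By (16), the bias on $[\sqrt b,1]$ is $o(b^s)$. By Lemma 3.2, the variation on $[0,\sqrt b]$ is $o(n^{-1/2}b^{-1/4})$. Splitting the error at $\sqrt b$, we obtain
$$J_P(n,b)\sim\ell(0)c_P(s)\,b^s+A(f)\,n^{-1/2}b^{-1/4}.\tag{17}$$
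The minimum of the right side is the expression in the theorem. It is attained at a bandwidth of order $n^{-2/(4s+1)}$, which satisfies both conditions.

No other bandwidths can compete. If $b$ stays away from zero, then $Pf$ is uniformly bounded, so the bias stays away from zero. If $b\le b_n=(n^{-1}\log n)^2$, then
$$J_P(n,b)\ge cW(n,b_n)\ge cV_P(n,b_n)\ge c(\log n)^{-1/2}.$$
Thus (17) applies to every asymptotically minimizing sequence. ■

For Theorem 4.2 we need formulas for $c_T$ and $c_B$. Let $\Pi_u$ be a Poisson variable with mean $u$, and put
$$G_s(u)=\frac{\Gamma(u+s)}{\Gamma(u)},\qquad\mu(s)=\int_0^1G_s(u)\,du,\qquad D_s(u)=u^s-\mathbb E\,\Pi_u^s.$$

**Lemma 4.1** *The derivative $D_s'$ changes sign exactly once, from positive to negative, at a point $u_s$. We have*
$$s\,c_T(s)=\mu(s),\qquad s\,c_B(s)=2D_s(u_s),\tag{18}$$
$$2^{s-2}\le\mu(s)\le\frac{\Gamma(1+s)}{1+s},\qquad\frac{\mu'(s)}{\mu(s)}\ge\log s,\tag{19}$$
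$$u^s-u\le D_s(u)\le\min\{u^s,(1-s)u^{s-1}\}.\tag{20}$$

**Proof.** The inequality of Wendel (1948) states that $u(u+s)^{s-1}\le G_s(u)\le u^s$. Hence $T_0p(u)=G_s(u)/u\le p(u)$. Since $sG_s(u)/u=G_s(u+1)-G_s(u)$,
$$s\,c_T(s)=\lim_{y\to\infty}\Big\{y^s-\int_y^{y+1}G_s+\int_0^1G_s\Big\}=\mu(s).$$

Wendel's inequality also gives the lower bound on $\mu$. For $u<1$, $G_s(u)/\Gamma(1+s)$ is the moment of order $s$ of a $\mathrm{Beta}(u,1-u)$ variable. It is therefore at most $u^s$, which gives the upper bound. Both $G_s(u)$ and $(\Gamma'/\Gamma)(u+s)$ increase with $u$. By Chebyshev's integral inequality,
$$\mu'(s)\ge\mu(s)\int_0^1\frac{\Gamma'}\Gamma(u+s)\,du=\mu(s)\log s.$$

The bounds (20) follow from $0\le\Pi_u^s\le\Pi_u$ and
$$\mathbb E\,\Pi_u^s=u\,\mathbb E(\Pi_u+1)^{s-1}\ge u(u+1)^{s-1}.$$
So $D_s$ tends to zero at $0$ and at $\infty$. It is positive by Jensen's inequality.

Next, use $z^s=\frac s{\Gamma(1-s)}\int_0^\infty(1-e^{-zy})y^{-s-1}dy$ and the Laplace transform of $\Pi_u$. With $y(z)=-\log(1-z)$, this gives
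$$D_s'(u)=\frac s{\Gamma(1-s)}\int_0^\infty e^{-uz}z^{-s}\Big\{1-\mathbf 1_{z<1}\,e^{y(z)}\Big(\frac z{y(z)}\Big)^{1+s}\Big\}dz.$$
For $z<1$,
$$e^y(z/y)^{1+s}\ge e^y(z/y)^2=\Big\{\frac{\sinh(y/2)}{y/2}\Big\}^2>1.$$
The integrand is therefore negative for $z<1$ and positive for $z>1$. It follows that $e^uD_s'(u)$ has a strictly negative derivative, which proves the claim about the sign. Finally,
$$sB_0p(u)=\mathbb E\{(\Pi_u+1)^s-\Pi_u^s\}=\frac d{du}\mathbb E\,\Pi_u^s.$$
Hence $s(p-B_0p)=D_s'$, and the second formula in (18) follows. ■

**Proof of Theorem 4.2.**

(a) The operator $S$ preserves integrals, so (16) gives $\int(p-S_0p)=0$. Hence, for every function $\psi$ with $0\le\psi\le1$,
$$c_S(s)\ge2\int\psi\,(p-S_0p).$$

As functions of $u$, $S_0(u,v)$ and $B_0(u,v)$ are gamma densities with shapes $v+1$ and $\lfloor v\rfloor+1$. The first is stochastically larger, strictly so for noninteger $v$. Taking $\psi=\mathbf 1_{[0,u_s]}$ gives
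$$c_S(s)>2\int_0^{u_s}(p-B_0p)=c_B(s).$$

Now take $\psi(u)=e^{-u}$. Since $(\log2)^{-s}<(3/2)^s\le1+s/2$,
$$s\,c_S(s)\ge\Gamma(1+s)\{2-(\log2)^{-s}\}>\Gamma(1+s)\Big(1-\frac s2\Big)\ge\frac{\Gamma(1+s)}{1+s}\ge s\,c_T(s).$$

(b) Let $q(s)=c_B(s)/c_T(s)=2D_s(u_s)/\mu(s)$. This function is differentiable, by the implicit function theorem applied to $e^uD_s'(u)=0$. For $s\le1/3$, (19) and (20) give
$$q(s)\ge2(1+s)\max_u(u^s-u)=2(1-s^2)s^{s/(1-s)}\ge\frac{16}{9\sqrt3}>1,$$
because $1-s^2$ and $s^{s/(1-s)}$ both decrease. The same bounds give $q(s)\le2^{3-s}(1-s)^s$, which tends to zero as $s\to1$. It therefore suffices to prove that $q'(s)<0$ whenever $q(s)=1$.

Fix such an $s$, necessarily larger than $1/3$. Write $u=u_s$ and $\phi(z)=z^s\log(z/s)$, with $\phi(0)=0$. Since $D_s'(u)=0$, (19) gives
$$\frac{q'(s)}{q(s)}\le\frac{\partial_sD_s(u)}{D_s(u)}-\log s=\frac{\phi(u)-\mathbb E\phi(\Pi_u)}{D_s(u)}.$$
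We must show that $\mathbb E\phi(\Pi_u)>\phi(u)$.

*Case $1/3<s\le1/2$.* The sequence $(j+1)^s-j^s$ is convex, so it is at least $1-j(2-2^s)$. Hence
$$D_s'(s)\le s^s-1+s(2-2^s).$$
On $[1/4,1/2]$ we have $s^s\le2^{-1/2}$ by convexity, while $s(2-2^s)$ increases to $1-2^{-1/2}$. Thus $D_s'(s)\le0$, so $u\le s$ and $\phi(u)\le0<\mathbb E\phi(\Pi_u)$.

*Case $s>1/2$.* We first show that $u\le1$. If $s>4/5$ and $u>1$, then (19) and (20) give $q(s)<\frac25\,2^{6/5}<1$, which is excluded.

For $s\le4/5$, let $Y$ be the sum of $\Pi_1$ and an independent uniform variable on $[0,1]$. Then $D_s'(1)=s(1-\mathbb EY^{s-1})$. The first five terms of the Poisson series give
$$\tfrac45\,\mathbb EY^{-1/5}=\mathbb E\{(\Pi_1+1)^{4/5}-\Pi_1^{4/5}\}>e^{-1}\Big(1+0.74+\frac{0.66}2+\frac{0.62}6+\frac{0.59}{24}\Big)>\tfrac45.$$
By Jensen's inequality, $\mathbb EY^{s-1}>1$ for all $s\le4/5$. So again $u\le1$.

Now $\phi(1)>0$, and $\phi(j)\ge\phi(2)\ge2\sqrt2\,\phi(1)$ for $j\ge2$. The mean $\mathbb E(\Pi_u\mid\Pi_u\ge2)$ increases with $u$, so it is at most $(e-1)/(e-2)<2\sqrt2$. Therefore
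$$\mathbb E\phi(\Pi_u)>\phi(1)\,\mathbb E\,\Pi_u=u\,\phi(1)\ge\phi(u).$$
The last inequality holds because $\phi(z)/z$ increases on $(0,1]$. ■
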